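# Convergence of ADMM for Definable Nonseparable Nonconvex Problems without Assuming Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Han and Wu proved that the alternating direction method of multipliers (ADMM) converges on nonconvex problems with a smooth coupling term, provided that its iterates are bounded. We determine when this assumption can be deleted. Suppose that the constraint matrix has full column rank, the partial gradient in the second block is $L$-Lipschitz, and the restriction $F$ of the objective to the feasible set is bounded below and definable in an o-minimal structure. We introduce an index $\kappa\in[0,1]$ measuring how nearly the negative subgradients of $F$ point radially outward at infinity. If $\kappa<1$ and the penalty exceeds $12L/(1-\kappa)$, every ADMM sequence has finite length and converges to a critical point. Neither coercivity nor semiconvexity is needed. If $F$ is semiconvex with constant at most $L$, the least penalty threshold valid for all splittings of $F$ with constant $L$ is $L/\sqrt{1-\kappa}$, up to absolute factors. In particular, it is finite exactly when $\kappa<1$. Extensions treat semiconvex multi-block problems with $\kappa=0$, and locally Lipschitz gradients with a feasible start.

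**Key words:** *alternating direction method of multipliers, coupled objective function, noncoercive optimization, o-minimal structure, finite length*

**Mathematics Subject Classification:** *90C26, 65K10, 49J52, 03C64*

## 1 Introduction

We study the problem

$$\min\ f_1(x)+f_2(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b, \tag{1.1}$$

in which $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), $f_2$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Put

$$h(x,y):=f_2(y)+H(x,y),\qquad F(x):=f_1(x)+h(x,b-Ax).$$

We call $F$ the *reduced objective*. For a penalty $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda):=f_1(x)+h(x,y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2. \tag{1.2}$$

From a starting point $(y^0,\lambda^0)$, the ADMM [8, 9] computes $w^k=(x^k,y^k,\lambda^k)$ by

$$\begin{cases}x^{k+1}\in\operatorname{argmin}_x\mathcal L_\beta(x,y^k,\lambda^k),\\ y^{k+1}\in\operatorname{argmin}_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+y^{k+1}-b).\end{cases} \tag{1.3}$$

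Guo, Han and Wu [11, Theorem 3.6] showed that $\{w^k\}$ has finite length and tends to a critical point of $\mathcal L_\beta$. Besides Lipschitz and lower bound conditions, they require that $f_1$ is semiconvex, $A$ has full column rank, $\beta$ is large, and $\mathcal L_\beta$ has the Kurdyka–Łojasiewicz (KL) property. They also assume that $\{w^k\}$ is bounded, which is a condition on the output and not on the data.

The standard way to secure boundedness is coercivity. Li and Pong [16] assume that a cluster point exists, and give sufficient conditions of coercive type. Wang, Yin and Zeng [20] assume coercivity on the feasible set. Conditions of this kind also supply boundedness in the tight analysis of the separable case [19], for proximal and inertial variants [3, 12], and in recent work on two nonsmooth blocks [17]. They exclude, for instance, underdetermined least squares with a SCAD penalty and unregularized matrix factorization.

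For descent methods on structured problems, error bounds can replace coercivity [18]. The closest general result is due to Josz [13]. For smooth definable functions, he proved that gradient descent with small steps is bounded if and only if the gradient flow is bounded. His step size depends on the initial point. The behavior at infinity of definable gradients and their trajectories is studied in [4, 6, 10].

We ask when (1.3) converges from *every* starting point, once $\beta$ exceeds a threshold determined by the data. The answer is governed by the escape index $\kappa=\kappa(F)$ of Definition 2.2. Let $A$ have full column rank, normalized so that $A^TA=I$. Let $F$ be definable and bounded below, and let $\nabla_yh$ be $L$-Lipschitz. We prove the following.

* If $\kappa<1$ and $\beta>12L/(1-\kappa)$, every ADMM sequence has finite length and converges to a critical point (Theorem 3.7). Here $f_1$ need not be semiconvex or continuous.
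* If $F$ is semiconvex with constant at most $L$, the best threshold depending only on $F$ and $L$ is of exact order $L/\sqrt{1-\kappa}$. No such threshold exists when $\kappa=1$, even if all subgradient trajectories of $F$ are bounded (Corollary 3.9 and Remark 3.10).

The index is zero for coercive functions and for several noncoercive classes, including the two examples above. When it is zero and the Lipschitz constants in [11] are global, boundedness can be deleted on the whole penalty range of [11] (Theorem 4.1). Definability is a stronger requirement than the KL property, but we impose it on $F$ only.

Section 2 contains the geometric tools. Section 3 proves the convergence theorem and its converse. Section 4 gives the extensions, and Section 5 concludes.

## 2 Preliminaries

Write $[F\le t]:=\{x:F(x)\le t\}$, and let $d(x,S)$ be the distance from $x$ to $S$. The Fréchet subdifferential $\hat\partial F(x)$ consists of the vectors $v$ with $F(z)\ge F(x)+\langle v,z-x\rangle+o(\|z-x\|)$. It is contained in the limiting subdifferential $\partial F(x)$, and $\hat\partial(f+g)=\hat\partial f+\nabla g$ when $g$ is $C^1$.

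If a curve $p$ and the function $F\circ p$ are differentiable at $t$, the definition applied on both sides of $t$ gives

$$(F\circ p)'(t)=\langle v,p'(t)\rangle\qquad\text{for all }v\in\hat\partial F(p(t)). \tag{2.1}$$

We call $F$ *$\omega$-semiconvex*, where $\omega\ge0$, if $F+\frac\omega2\|\cdot\|^2$ is convex. In that case

$$F(z)\ge F(x)+\langle v,z-x\rangle-\frac\omega2\|z-x\|^2\qquad\text{for all }z\text{ and }v\in\hat\partial F(x). \tag{2.2}$$

"Definable" refers to a fixed o-minimal structure on the real field. The semialgebraic sets are the basic example. We use the following standard facts [7].

* **(O1)** Sets given by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
* **(O2)** A definable set-valued map with nonempty values has a definable selection.
* **(O3)** Up to finitely many points, the domain of a definable curve is a finite union of open intervals on which the curve is $C^1$ with monotone coordinates. In a definable family of curves, the number of intervals is uniformly bounded.
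* **(O4)** Let finitely many definable real functions of $(r,t)\in(r_1,\infty)\times(c,c')$ be given. After decreasing $c'>c$, there are definable $C^1$ functions $r_1\equiv\xi_0<\dots<\xi_l$ on $(c,c')$ such that, with $\xi_{l+1}\equiv+\infty$, each given function is $C^1$ and of constant sign ($+$, $-$ or $0$) on each *band* $\{\xi_i(t)<r<\xi_{i+1}(t)\}$.

**Definition 2.1.** A triple $(x,y,\lambda)$ is a *critical point* of $\mathcal L_\beta$ if

$$A^T\lambda-\nabla_xh(x,y)\in\partial f_1(x),\qquad\lambda=\nabla_yh(x,y),\qquad Ax+y=b.$$

**Definition 2.2.** The *escape index* $\kappa(F)$ is the infimum of the numbers $\kappa\ge0$ with the following property: for every $\alpha\in\mathbb R$ there is $R$ such that

$$\langle-v,x\rangle\le\kappa\|v\|\|x\|\qquad\text{whenever }F(x)\le\alpha,\ \|x\|\ge R,\ v\in\hat\partial F(x).$$

Clearly $0\le\kappa(F)\le1$. The property $\kappa(F)=0$ is preserved by invertible linear changes of variables.

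For the rest of this section, $F$ is any proper lsc definable function that is bounded below. With $\sup\emptyset=0$ and $1/0=+\infty$, set

$$m(r,t):=\sup\{1/\|v\|:\ \|p\|\le r,\ F(p)=t,\ v\in\hat\partial F(p)\}.$$

This function is definable and nondecreasing in $r$. The first lemma is a form of the talweg argument of Kurdyka [14] and of its connection with moving sublevel sets [2, 5]. We include a proof of the version needed here.

**Lemma 2.3.** *(i) For each $r>0$, the function $m(r,\cdot)$ is integrable on $\mathbb R$. The set $Z:=\{t:m(r,t)=+\infty\text{ for some }r\}$ is finite.*

*(ii) If $s<t$, $(s,t]\cap Z=\emptyset$ and $\|x\|+d(x,[F\le s])\le r<+\infty$, then*

$$d(x,[F\le s])-d(x,[F\le t])\le\int_s^tm(r,\tau)\,d\tau .$$

*Proof.* (i) Fix $r$. For $N>0$ and each $t$ with $m(r,t)>0$, choose $p$ and $v\in\hat\partial F(p)$, definably in $(N,t)$, such that

$$\|p\|\le r,\qquad F(p)=t,\qquad 1/\|v\|\ge\tfrac12\min\{m(r,t),N\}.$$

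By (O3), the curve $t\mapsto p$ has at most $N_0$ smooth pieces with monotone coordinates, where $N_0$ does not depend on $N$. Each piece has length at most $2nr$. On it, (2.1) gives $1\le\|v\|\|p'\|$. Hence $\int\min\{m(r,t),N\}\,dt\le4nrN_0$, and we let $N\to\infty$.

The set $\{t:m(r,t)=+\infty\}$ is thus null and definable, so it is finite. Taking the union over integer $r$ shows that the definable set $Z$ is countable, hence finite.

(ii) The function $\varphi(\tau):=d(x,[F\le\tau])$ is finite, nonincreasing and definable on $[s,t]$. It is right-continuous, because nearest points stay bounded and $F$ is lsc.

Let $\tau\in(s,t]$, and let $p$ be a point of $[F\le\tau]$ nearest to $x$. Then $\|p\|\le r$. Every $z$ with $\|z-x\|<\varphi(\tau-)$ has $F(z)\ge\tau$. If $\varphi(\tau-)>\varphi(\tau)$, then $p$ would be a local minimizer with value $\tau$, which forces $\tau\in Z$. So $\varphi$ is continuous, and $\varphi(s)-\varphi(t)=\int_s^t|\varphi'|$ by (O3).

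Suppose that $\varphi$ is $C^1$ near $\tau\in(s,t)$ and $\varphi'(\tau)<0$. Then $\varphi(\tau)>0$, and $\varphi$ has a local $C^1$ inverse. By the definition of $\varphi$,

$$F(z)\ge\varphi^{-1}(\|z-x\|)\quad\text{for }z\text{ near }p,$$

with equality at $z=p$. The gradient of the right side at $p$ therefore lies in $\hat\partial F(p)$. Its norm is $1/|\varphi'(\tau)|$, so $|\varphi'(\tau)|\le m(r,\tau)$. □

Fix $K>0$. A *subsolution* is a positive, nonincreasing, locally absolutely continuous function $\psi$ on an interval such that $|\psi'(t)|\le Km(\psi(t),t)$ almost everywhere. The next lemma is the main geometric step. Separating radial from spherical motion is an idea from work on the gradient conjecture [10, 15].

**Lemma 2.4.** *If $K\kappa(F)<1$, then every subsolution on a bounded interval $(c,c')$ is bounded.*

*Proof.* Suppose that $\psi(t)\to\infty$ as $t\downarrow c$. We may assume $(c,c')\cap Z=\emptyset$. Choose $K_1>K$ and $\kappa_1>\kappa(F)$ with $K_1\kappa_1<1$. By Definition 2.2 for large $p$, and the Cauchy–Schwarz inequality for the other $p$, there is $r_1>0$ such that

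$$\langle-v,p\rangle\le\kappa_1r\|v\|\qquad\text{if }r>r_1,\ \|p\|\le r,\ F(p)\le c',\ v\in\hat\partial F(p).$$

Where $m(r,t)>0$, choose definably $p=p(r,t)$ and $v\in\hat\partial F(p)$ with $\|p\|\le r$, $F(p)=t$ and $Km(r,t)\le K_1/\|v\|$. Put $u(r,t):=p(r,t)/r$ there, and $u:=0$ elsewhere. Thus $\|u\|\le1$.

*Step 1: an inequality along curves.* On an open interval, let $\xi>r_1$ be $C^1$ and nonincreasing, let $u_\xi(t):=u(\xi(t),t)$ be $C^1$, and let $m(\xi(t),t)$ have constant sign. Then

$$Km(\xi(t),t)\le K_1\kappa_1|\xi'(t)|+K_1\xi(t)\|u_\xi'(t)\|. \tag{2.3}$$

This is trivial if the sign is zero. Otherwise $F(\xi(t)u_\xi(t))=t$, so (2.1) gives

$$1=\xi'\langle v,u_\xi\rangle+\xi\langle v,u_\xi'\rangle\le\|v\|\big(\kappa_1|\xi'|+\xi\|u_\xi'\|\big),$$

and (2.3) follows.

*Step 2: barriers.* Let $\xi$ be definable with $\xi(t)\to\infty$ as $t\downarrow c$. Near $c$, the bounded definable curve $u_\xi$ has finite length, whereas $\int|\xi'|/\xi=\infty$. The ratio $\xi\|u_\xi'\|/|\xi'|$ has a limit at $c$ by (O3), so that limit is $0$. Applying this and (2.3) to $\xi+1$, we get

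$$Km(\xi(t)+1,t)<|\xi'(t)|\qquad\text{for }t\text{ near }c.$$

So near $c$, any subsolution $\zeta$ satisfies $(\xi-\zeta)'<0$ almost everywhere on the set where $\zeta\le\xi+1$. By continuity, we obtain:

(B) If $t_0$ is near $c$ and $\zeta(t_0)\le\xi(t_0)$, then $\xi-\zeta$ increases strictly as $t$ decreases from $t_0$.

*Step 3: reduction to one band.* Let $W:=\partial_tu-Km\,\partial_ru$ where $u$ is differentiable, and $W:=0$ elsewhere. Apply (O4) to $m$ and to the coordinates of $u$ and $W$.

If $\xi_i$ has a finite limit at $c$, then $\psi>\xi_i$ near $c$. If $\xi_i\to\infty$, then (B) shows that either $\psi>\xi_i$ near $c$ or $\psi<\xi_i$ near $c$. Hence, for some $t_0$ near $c$, the graph of $\psi$ over $(c,t_0]$ lies in one band. The upper boundary of this band is either $+\infty$ or a function satisfying (B).

*Step 4: the bound.* In this band, let $\zeta:(t_1,t_0]\to\mathbb R$ be the maximal backward solution of

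$$\zeta'=-Km(\zeta,t),\qquad\zeta(t_0)=\psi(t_0).$$

Since $m$ is $C^1$ on the band, the comparison principle gives $\zeta\ge\psi$. Moreover $u_\zeta'=W(\zeta,t)$, so each coordinate of $u_\zeta$ is monotone and $\int\|u_\zeta'\|\le2n$. By (2.3),

$$(1-K_1\kappa_1)\,|\zeta'|/\zeta\le K_1\|u_\zeta'\|.$$

Integration shows that $\zeta$ is bounded.

If $t_1>c$, then $\zeta(t_1+)$ lies strictly above the lower boundary because $\zeta\ge\psi$, and strictly below the upper boundary by (B). This contradicts maximality. So $t_1=c$, and $\psi\le\zeta$ is bounded, a contradiction. □

**Lemma 2.5.** *Let $K\kappa(F)<1$, $\alpha\in\mathbb R$ and $r_0>0$. There is $R=R(F,K,\alpha,r_0)$ with the following property. Suppose that $\alpha\ge E_1\ge\dots\ge E_{N+1}$ and $F(x^k)\le E_k$ for $1\le k\le N+1$. If the numbers $d_k:=d(x^k,[F\le E_{k+1}])$ satisfy*

$$d_k\le r_0,\qquad\|x^k\|\le r_0+K\sum_{j<k}d_j\qquad(1\le k\le N), \tag{2.4}$$

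*then $\sum_{k=1}^Nd_k\le R$.*

*Proof.* To each such sequence associate the nonincreasing function

$$\zeta(t):=2r_0+K\sum_{k=1}^Nd\big(x^k,[F\le\max\{t,E_{k+1}\}]\big).$$

It equals $2r_0$ for $t\ge\alpha$, and $2r_0+K\sum d_k$ for $t\le\inf F$. The $k$th summand varies only on $[E_{k+1},E_k]$, and there $\zeta\ge\|x^k\|+d_k$ by (2.4). Lemma 2.3(ii) gives

$$\zeta(s)-\zeta(t)\le K\int_s^tm(\zeta(\tau),\tau)\,d\tau\qquad\text{if }s<t,\ (s,t]\cap Z=\emptyset. \tag{2.5}$$

A point lies in at most two nondegenerate intervals $[E_{k+1},E_k]$. So every jump of $\zeta$ is at most $2Kr_0$.

Let $\psi$ be the pointwise supremum of all these functions $\zeta$, and let $c:=\inf\{t:\psi(t)<\infty\}\le\alpha$. It suffices to prove $c=-\infty$.

Suppose that $c$ is finite, and take $\eta>0$ with $[c-\eta,c+\eta]\cap Z\subseteq\{c\}$. Taking suprema shows that $\psi$ satisfies (2.5) on $(c,c+\eta)$. By Lemma 2.3(i) it is a subsolution there, and by Lemma 2.4 it is bounded there by some $\psi^*$.

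Put $r^*:=\psi^*+2Kr_0+1$, and decrease $\eta$ until $K\int_{c-\eta}^cm(r^*,\tau)\,d\tau<1$. Each $\zeta$ is continuous on $[c-\eta,c)$ and has $\zeta(c-)\le r^*-1$. By (2.5), it cannot reach $r^*$ on that interval. Thus $\psi(c-\eta)\le r^*$, contrary to the definition of $c$. □

## 3 Convergence

If $A$ has full column rank, the substitution $\tilde x=(A^TA)^{1/2}x$ preserves the iteration (1.3) and the critical points, and it makes the columns of $A$ orthonormal. In this section, $L$, $\omega$ and $\kappa(F)$ refer to these coordinates.

**Assumption 3.1.**

(i) *$f_1$ is proper and lsc, $h$ is $C^1$, and $A^TA=I$.*

(ii) *$F$ is definable and bounded below.*

(iii) *There is $L>0$ such that, for all $x,x',y,y'$,*
$$\|\nabla_yh(x,y)-\nabla_yh(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

We first compute the index for some common models.

**Proposition 3.2.** *Let $F$ be proper, lsc and bounded below. Then $\kappa(F)=0$ in each of the following cases.*

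(a) *$F$ has bounded sublevel sets.*

(b) *$F$ is quasiconvex and has a minimizer.*

(c) *$F=\min_i(q_i+\iota_{P_i})$ for finitely many quadratic functions $q_i$ and closed polyhedra $P_i$, where $\iota$ denotes the indicator function.*

(d) *$x=(U,V)$ is a pair of matrices and $F(x)=\Phi(UV^T)$, where $\Phi$ has bounded sublevel sets.*

*Proof.* Case (a) is immediate. Let $F(x)\le\alpha$ and $v\in\hat\partial F(x)$.

(b) For a minimizer $x^*$ we have $\langle v,x^*-x\rangle\le0$. Hence $\langle-v,x\rangle\le\|v\|\|x^*\|$.

(c) Take $i$ with $x\in P_i$ and $F(x)=q_i(x)$. Let $a+\mathcal V$ be the affine hull of the face of $P_i$ containing $x$ in its relative interior. There are finitely many such pairs of an index and a face. For each pair, fix $a$ so that

$$\gamma(z):=q_i(a+z)-q_i(a)=\tfrac12\langle Qz,z\rangle+\langle g,z\rangle\qquad(z\in\mathcal V),$$

with $Q$ symmetric on $\mathcal V$ and $g\in\ker Q$.

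Let $z=x-a$. Since $F\le q_i$ near $x$ in $a+\mathcal V$, the projection of $v$ onto $\mathcal V$ is $Qz+g$. Therefore

$$\langle v,z\rangle=\langle Qz,z\rangle+\langle g,z\rangle=2\gamma(z)-\langle g,z\rangle=\gamma(z)+\tfrac12\langle Qz,z\rangle.$$

The number $\gamma(z)$ is bounded in terms of $\alpha$, so $|\langle v,z\rangle|\le C(1+\|z\|)$. Also $|\langle Qz,z\rangle|\le C\|Qz\|^2$ and $\|v\|^2\ge\|Qz\|^2+\|g\|^2$. Using the first expression if $g=0$ and the last if $g\ne0$, we get $|\langle v,z\rangle|\le C\|v\|^2$. The geometric mean of the two bounds yields $|\langle v,x\rangle|\le C\|v\|\sqrt{1+\|x\|}$.

(d) We use the invariance behind the familiar balance law; see [13, Example 1]. Let $B:=U^TU-V^TV$. Choose a symmetric orthogonal $S$ for which $\operatorname{tr}(SB)$ equals the nuclear norm $\|B\|_*$. Since $F$ is constant along $(Ue^{tS},Ve^{-tS})$, (2.1) shows that $v$ is orthogonal to $z:=(US,-VS)$. Hence

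$$|\langle v,x\rangle|\le\|v\|\|x-z\|=\|v\|\sqrt{2(\|x\|^2-\|B\|_*)}.$$

If $\|x\|\to\infty$ with $UV^T$ bounded, every cluster point $(\bar U,\bar V)$ of $x/\|x\|$ has $\bar U\bar V^T=0$. Then $\bar U^T\bar U$ and $\bar V^T\bar V$ have orthogonal ranges, so $\|B\|_*/\|x\|^2\to1$. □

**Remark 3.3.** Case (c) covers least squares with an arbitrary design matrix and a SCAD, MCP, capped-$\ell_1$ or $\ell_0$ penalty.

Every index in $(0,1)$ occurs as well. For $0<a<\pi/2$, let $F(s,t)=s/(s^2+t^2)$ on $\{t\ge1,\ 0\le s\le t\cot a\}$, and $F=+\infty$ elsewhere. This function is semialgebraic and $2$-semiconvex. In polar coordinates, its negative gradient is $r^{-2}(\cos\theta\,e_r+\sin\theta\,e_\theta)$ with $\theta\in[a,\pi/2]$. Normal vectors to the two unbounded edges do not increase the cosine with $e_r$. Thus $\kappa(F)=\cos a$.

We now turn to the iteration. Put $\varepsilon:=L/\beta$. For $k\ge1$, define

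$$r^k:=Ax^k+y^k-b,\qquad s^k:=Ax^{k+1}+y^k-b,$$

$$\rho_k:=\|r^k\|,\qquad\sigma_k:=\|s^k\|,\qquad a_k:=\sigma_k+\rho_k,\qquad\delta_k:=\|x^{k+1}-x^k\|,$$

$$E_k:=F(x^k)+\beta\rho_k^2,\qquad d_k:=d(x^k,[F\le E_{k+1}]).$$

We have $A(x^{k+1}-x^k)=s^k-r^k$ and $y^{k+1}-y^k=r^{k+1}-s^k$. Therefore

$$d_k\le\delta_k\le a_k\le\delta_k+2\rho_k,\qquad\|y^{k+1}-y^k\|\le\sigma_k+\rho_{k+1}. \tag{3.1}$$

Optimality in the $y$-step gives $\lambda^k=\nabla_yh(x^k,y^k)$ for $k\ge1$. Since $\beta r^{k+1}=\lambda^k-\lambda^{k+1}$, it follows that

$$\rho_{k+1}\le\varepsilon(2\sigma_k+\rho_k+\rho_{k+1}). \tag{3.2}$$

**Lemma 3.4.** *Let Assumption 3.1 hold and $\varepsilon<1/12$. Then all subproblems in (1.3) have solutions. For $k\ge1$ and $z\in\mathbb R^n$,*

$$F(x^{k+1})+\frac\beta2(1-4\varepsilon)\sigma_k^2\le F(z)+\frac\beta2(1+6\varepsilon)\big(\|z-x^k\|+\rho_k\big)^2, \tag{3.3}$$

$$E_{k+1}\le E_k-\frac\beta{10}a_k^2. \tag{3.4}$$

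*Proof.* With $s:=Az+y^k-b$, we have $\mathcal L_\beta(z,y^k,\lambda^k)=F(z)+\frac\beta2\|s\|^2+I(z)$, where

$$I(z)=\int_0^1\langle\nabla_yh(z,y^k-\tau s)-\lambda^k,s\rangle\,d\tau.$$

For any fixed $(y^k,\lambda^k)$, $|I(z)|\le\frac32L\|s\|^2+O(\|s\|)$. So the $x$-subproblem is lsc and coercive. The $y$-subproblem is strongly convex. Both have solutions.

For $k\ge1$, use $\lambda^k=\nabla_yh(x^k,y^k)$ and $\|z-x^k\|\le\|s\|+\rho_k$ to get

$$|I(z)|\le L\big(\tfrac32\|s\|+\rho_k\big)\|s\|\le L\big(2\|s\|^2+\tfrac12\rho_k^2\big).$$

Comparing the minimizer $x^{k+1}$ with $z$ now gives

$$F(x^{k+1})+\frac\beta2(1-4\varepsilon)\sigma_k^2\le F(z)+\frac\beta2\big[(1+4\varepsilon)\|s\|^2+2\varepsilon\rho_k^2\big].$$

Since $\|s\|\le\|z-x^k\|+\rho_k$, this proves (3.3). The choice $z=x^k$ yields

$$E_k-E_{k+1}\ge\frac\beta2\big[(1-6\varepsilon)(\sigma_k^2+\rho_k^2)-2\rho_{k+1}^2\big].$$

By (3.2), $\rho_{k+1}\le(2\sigma_k+\rho_k)/11$, so $2\rho_{k+1}^2\le\frac{10}{121}(\sigma_k^2+\rho_k^2)$. The bracket is therefore at least $\frac25(\sigma_k^2+\rho_k^2)\ge\frac15a_k^2$. □

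The next lemma shows that, in total, the ADMM steps are only slightly longer than projections onto sublevel sets of $F$. For $N\ge1$, set

$$P_N:=\sum_{k=1}^{N+1}\rho_k,\qquad T_N:=P_N+\sum_{k=1}^N\sigma_k.$$

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4,*

$$P_N\le2\varepsilon T_N+\rho_1,\qquad\sum_{k=1}^N\delta_k\le T_N\le\frac1{1-12\varepsilon}\Big(\sum_{k=1}^Nd_k+4\rho_1\Big). \tag{3.5}$$

*Proof.* Summing (3.2) gives the bound on $P_N$, and (3.1) gives $\sum\delta_k\le T_N$.

In (3.3), take a point $z\in[F\le E_{k+1}]$ nearest to $x^k$. Then

$$(1-4\varepsilon)\sigma_k^2\le(1+6\varepsilon)(d_k+\rho_k)^2+2\rho_{k+1}^2.$$

Since $(1-5\varepsilon)^2(1+6\varepsilon)\le1-4\varepsilon$, we obtain $(1-5\varepsilon)\sigma_k\le d_k+\rho_k+\sqrt2\rho_{k+1}$. Summing and adding $P_N$ gives

$$(1-5\varepsilon)T_N\le\sum_{k=1}^Nd_k+\tfrac72P_N\le\sum_{k=1}^Nd_k+7\varepsilon T_N+\tfrac72\rho_1.\qquad\square$$

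For semiconvex $F$, the excess length is of second order.

**Lemma 3.6.** *Let Assumption 3.1 hold, let $F$ be $\omega$-semiconvex, and let $\eta:=(L+\omega)/\beta\le1/24$. Then, with an absolute constant $C_1$,*

$$\sum_{k=1}^N\delta_k\le(1+C_1\eta^2)\sum_{k=1}^Nd_k+C_1a_1. \tag{3.6}$$

*Proof.* In this proof $C$ denotes absolute constants, and $0/0:=0$. By (3.2), $\rho_{k+1}\le3\varepsilon a_k$.

Integrating $\nabla_yh$ along a segment shows that $x\mapsto h(x,y)-h(x,y')$ is $L\|y-y'\|$-Lipschitz. Hence $\nabla_xh(x,\cdot)$ is $L$-Lipschitz. Put $\bar y:=b-Ax^{k+1}=y^k-s^k$. Optimality in the $x$-step shows that

$$v^{k+1}:=\nabla_xh(x^{k+1},\bar y)-\nabla_xh(x^{k+1},y^k)-A^T\big(\nabla_yh(x^{k+1},\bar y)-\lambda^k\big)-\beta A^Ts^k$$

lies in $\hat\partial F(x^{k+1})$. Let $\Delta^k:=x^{k+1}-x^k=A^T(s^k-r^k)$ and $e^k:=\Delta^k+v^{k+1}/\beta$. Then

$$\|e^k\|\le\varepsilon(2\sigma_k+\delta_k)+\rho_k\le3\varepsilon a_k+\rho_k. \tag{3.7}$$

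Take $z\in[F\le E_{k+1}]$ nearest to $x^k$, and put $q:=z-x^{k+1}$, so that $\|q+\Delta^k\|=d_k$. From (2.2) at $x^{k+1}$ and $\omega\le\beta/2$,

$$\rho_{k+1}^2\ge\langle e^k-\Delta^k,q\rangle-\tfrac14\|q\|^2=\tfrac12(\delta_k^2-d_k^2)+\langle e^k,q\rangle+\tfrac14\|q\|^2\ge\tfrac12(\delta_k^2-d_k^2)-\|e^k\|^2.$$

Thus $\delta_k^2-d_k^2\le C(\varepsilon^2a_k^2+\rho_k^2)$. If $\delta_k\ge\rho_k$, then $\delta_k\ge a_k/3$, and we divide by $\delta_k$. If $\delta_k<\rho_k$, then $\delta_k\le3\rho_k^2/a_k$. In both cases,

$$\delta_k-d_k\le C\big(\varepsilon^2a_k+\rho_k^2/a_k\big). \tag{3.8}$$

We have $\rho_1^2/a_1\le a_1$. Distinguishing whether $a_{k+1}\ge a_k/2$ or not, we also find

$$\rho_{k+1}^2/a_{k+1}\le18\varepsilon^2a_k+6\varepsilon(a_k-a_{k+1})_+. \tag{3.9}$$

It remains to bound the total decrease of $a_k$. By (2.2), $\langle v^{k+2}-v^{k+1},\Delta^{k+1}\rangle\ge-\omega\delta_{k+1}^2$. This implies

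$$\delta_{k+1}-\delta_k\le\eta\delta_{k+1}+\|e^k\|+\|e^{k+1}\|.$$

Together with (3.1), (3.7) and the bound on $P_N$, it gives

$$\sum_{k=1}^{N-1}(a_k-a_{k+1})_+\le a_1+\sum_{k=1}^{N-1}(a_{k+1}-a_k)_+\le C(\eta T_N+a_1).$$

Now (3.8) and (3.9) yield $\sum_{k\le N}(\delta_k-d_k)\le C(\eta^2T_N+a_1)$. Finally, $T_N\le2\sum_{k\le N}d_k+8a_1$ by (3.5). □

Set $C_0:=\max\{24,\sqrt{C_1}\}$. Our main result is the following.

**Theorem 3.7.** *Let Assumption 3.1 hold and $\kappa:=\kappa(F)<1$. Suppose that either*

(a) *$\beta>12L/(1-\kappa)$, or*

(b) *$F$ is $\omega$-semiconvex and $\beta\ge C_0(L+\omega)/\sqrt{1-\kappa}$.*

*Then the ADMM (1.3) is well defined from every $(y^0,\lambda^0)$. Every sequence that it generates satisfies*

$$\sum_{k=1}^\infty\|w^{k+1}-w^k\|<+\infty$$

*and converges to a critical point of $\mathcal L_\beta$.*

*Proof.* In both cases $\varepsilon<1/12$. By (3.1) and (3.4), $E_k$ is nonincreasing and

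$$d_k\le a_k\le\sqrt{10(E_1-\inf F)/\beta}.$$

Put $K:=1/(1-12\varepsilon)$ in case (a). In case (b), put $K:=2-\kappa$, which is at least $1+C_1\eta^2$. In either case $K\kappa<1$.

Since $\|x^k\|\le\|x^1\|+\sum_{j<k}\delta_j$, (3.5) or (3.6) shows that (2.4) holds for all $k$ with a suitable $r_0$. Lemma 2.5 gives $\sum_kd_k<\infty$, and then $\sup_NT_N<\infty$ by (3.5). By (3.1) and the identity $\lambda^k=\nabla_yh(x^k,y^k)$,

$$\sum_{k=1}^\infty\|w^{k+1}-w^k\|\le2(1+L)\sup_NT_N<+\infty.$$

So $w^k$ converges to some $(x^*,y^*,\lambda^*)$ with $Ax^*+y^*=b$ and $\lambda^*=\nabla_yh(x^*,y^*)$. Passing to the limit in (3.3) and using lower semicontinuity, we get

$$F(x^*)\le F(z)+\beta\|z-x^*\|^2\quad\text{for all }z.$$

Hence $0\in\hat\partial F(x^*)=\hat\partial f_1(x^*)+\nabla_xh(x^*,y^*)-A^T\lambda^*$. □

We next prove a converse. A coupling term can steer the iterates to infinity even though it vanishes near the feasible set.

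**Theorem 3.8.** *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $F$ be proper, lsc, definable, bounded below and $\omega$-semiconvex. Let $A^TA=I$, $b\in\mathbb R^m$ and $L>0$, and suppose that*

$$\beta>\omega+L,\qquad\beta\sqrt{1-\kappa(F)}<c_0L.$$

*Then there are a starting point and a bounded $C^\infty$ function $H$, with $L$-Lipschitz gradient and vanishing near $\{Ax+y=b\}$, such that the ADMM for $f_1=F$, $f_2=0$ and $H$ generates a unique sequence, and $\|x^k\|\to\infty$.*

*Proof.* Choose $\kappa_1\in(0,\kappa(F))$ with $\beta\sqrt{1-\kappa_1}<c_0L$. This is possible because the hypotheses force $\kappa(F)>3/4$.

By Definition 2.2 and (O1)–(O3), there are $\alpha\in\mathbb R$ and definable $C^1$ curves $\gamma(s)$ and $v(s)\in\hat\partial F(\gamma(s))$, defined for large $s$, with

$$\|\gamma(s)\|=s,\qquad F(\gamma(s))\le\alpha,\qquad\langle-v(s),\gamma(s)\rangle>\kappa_1s\|v(s)\|.$$

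In particular $v(s)\ne0$. By (O3) and l'Hôpital's rule, $\gamma(s)/s$ and $\gamma'(s)$ tend to the same unit vector. So (2.1) gives $(F\circ\gamma)'\le-\kappa_1\|v\|/2$ for large $s$. Since $F$ is bounded below, $\|v\|$ is integrable at infinity. It is eventually monotone, so it tends to $0$.

Starting from a large $s_0$, use the intermediate value theorem to choose $s_{k+1}>s_k$ such that

$$t_k:=s_{k+1}-s_k=\|v(s_{k+1})\|/\beta.$$

The $t_k$ are bounded. Also $s_k\to\infty$, because $\|v\|$ is positive and continuous. Define

$$x^k:=\gamma(s_k),\qquad y^k:=b-Ax^k,\qquad g_k:=-v(s_{k+1})-\beta(x^{k+1}-x^k).$$

The unit vectors $-v(s)/\|v(s)\|$ and $\gamma(s)/s$ are at distance at most $\sqrt{2(1-\kappa_1)}$. The vector $(x^{k+1}-x^k)/t_k$ is an average of $\gamma'$. Hence, for large $s_0$ and all $k$,

$$\|g_k\|\le2\sqrt{1-\kappa_1}\,\beta t_k\le2c_0Lt_k.$$

Consider the points $z_k:=(x^{k+1},y^k)$. Their constraint residuals have norm at least $t_k$, so $z_k$ is at distance at least $t_k/\sqrt2$ from the feasible set. For $j<k$,

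$$\|z_k-z_j\|\ge\max\{s_{k+1}-s_{j+1},\,s_k-s_j\}\ge\max\{t_k,t_j\}.$$

The closed balls with centers $z_k$ and radii $t_k/3$ are therefore disjoint and miss the feasible set. They form a locally finite family.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and $0$ on $[1,\infty)$. Put

$$H(x,y):=\sum_{k\ge0}\langle g_k,x-x^{k+1}\rangle\,\chi\big(9\|(x,y)-z_k\|^2/t_k^2\big).$$

Then $H$ is smooth and bounded, it vanishes near the feasible set, and $\nabla_xH(z_k)=g_k$. The Hessian of the $k$th term has operator norm at most $C_\chi\|g_k\|/t_k$, where $C_\chi$ depends only on $\chi$. With $c_0:=\min\{1/2,\,1/(2C_\chi)\}$, the gradient $\nabla H$ is $L$-Lipschitz.

Both subproblems are strongly convex, since $\beta>\omega+L$. At the state $(y^k,0)$, the $x$-step minimizes

$$F(x)+H(x,y^k)+\frac\beta2\|x-x^k\|^2.$$

By the definition of $g_k$, its solution is $x^{k+1}$. The $y$-step then returns $y^{k+1}$, because $\nabla H$ vanishes on the feasible set, and the multiplier stays $0$. So the ADMM started at $(y^0,0)$ generates exactly these points, and $\|x^k\|=s_k\to\infty$. □

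Fix $A$ and $b$. Let $\beta^*(F,L)$ be the infimum of the numbers $\beta_0>0$ with the following property: for every $\beta>\beta_0$, and all $f_1,f_2,H$ satisfying Assumption 3.1 with reduced objective $F$ and constant $L$, the ADMM is well defined and converges from every starting point. We set $\inf\emptyset=+\infty$.

**Corollary 3.9.** *Let $F$ be proper, lsc, definable, bounded below and $\omega$-semiconvex. Let $L>0$ satisfy $L\ge\omega$. Then*

$$\frac{c_0}2\,\frac L{\sqrt{1-\kappa(F)}}\ \le\ \beta^*(F,L)\ \le\ 2C_0\,\frac L{\sqrt{1-\kappa(F)}}.$$

*In particular, $\beta^*(F,L)$ is finite if and only if $\kappa(F)<1$.*

*Proof.* The upper bound follows from Theorem 3.7(b). Put $B:=c_0L/\sqrt{1-\kappa(F)}\in(0,+\infty]$. If $B>2L$, Theorem 3.8 gives divergence for every $\beta\in(2L,B)$, so $\beta^*\ge B$.

If $B\le2L$, take $f_1=F$, $f_2=0$ and $H=-\frac L2\|Ax+y-b\|^2$. The $y$-step has no solution for $\beta<L$, so $\beta^*\ge L\ge B/2$. □

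The corollary concerns the worst case over all splittings of $F$. A particular splitting may converge when $\kappa(F)=1$.

**Remark 3.10.** (i) In Theorem 3.8, $\mathcal L_\beta$ agrees with a definable function near each critical point, so it has the KL property by [1]. For $\kappa(F)=1$ and large $\beta$, the example satisfies every hypothesis of [11, Theorem 3.6] except boundedness.

(ii) Boundedness of the subgradient flow, the criterion in [13], cannot replace $\kappa(F)<1$. Let

$$F(s,t)=\frac{1-t^2}s+\frac{1-t}{s^3}\quad\text{on }[1,\infty)\times[0,1],$$

and $F=+\infty$ elsewhere. This function is semialgebraic and semiconvex. Along its subgradient flow, $0\le\dot s/s\le4s^{-3}\le4\dot t$ until the trajectory reaches the set of minimizers $\{t=1\}$ and stops. So every trajectory is bounded. On the other hand, $-(s^{-2}+3s^{-4},\,s^{-3})\in\hat\partial F(s,0)$, which gives $\kappa(F)=1$.

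## 4 Extensions

When $\kappa(F)=0$, Lemma 2.5 allows any $K$. This lets us keep the full penalty range of [11] and treat any number of blocks. Let $p\ge1$ and

$$x=(x_1,\dots,x_p),\qquad f_1(x)=\sum_{i=1}^pg_i(x_i),\qquad A=[A_1,\dots,A_p].$$

The *extended ADMM* replaces the $x$-step of (1.3) by successive minimizations of $\mathcal L_\beta$ in $x_1,\dots,x_p$. For $p=1$ it is (1.3). In the next theorem, $A$ is not normalized.

**Theorem 4.1.** *Let each $g_i$ be proper, lsc and $\omega$-semiconvex, and let $A_i^TA_i\succeq\mu I$ with $\mu>0$. Let $L_1,L_2,L_3,M$ be global Lipschitz constants of $\nabla f_2$, $\nabla_yH(x,\cdot)$, $\nabla_xH(\cdot,y)$ and $\nabla H$, respectively. Suppose that $\beta$ satisfies condition (3.1) of [11], namely*

$$\beta>\max\left\{\frac{L_3+\omega+\sqrt{(L_3+\omega)^2+16\mu M^2}}{2\mu},\ \frac{L_1+L_2+\sqrt{(L_1+L_2)^2+16(L_1^2+M^2)}}2\right\}. \tag{4.1}$$

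*If $F$ is definable and bounded below, and $\kappa(F)=0$, then every sequence of the extended ADMM has finite length and converges to a critical point of $\mathcal L_\beta$.*

*Proof.* For $k\ge2$, put $D_k:=\|(x^k,y^k)-(x^{k-1},y^{k-1})\|$, and redefine $E_k:=\mathcal L_\beta(w^k)$. The letter $C$ denotes constants independent of $k$.

We first obtain descent as in [11, Lemma 3.2]. The $x_i$-subproblems are strongly convex with modulus $\beta\mu-\omega-L_3$, and the $y$-subproblem with modulus $\beta-L_1-L_2$. Since $\lambda^k=\nabla_yh(x^k,y^k)$, the multiplier step increases $\mathcal L_\beta$ by

$$\frac1\beta\|\lambda^{k+1}-\lambda^k\|^2\le\frac2\beta\Big(M^2\|x^{k+1}-x^k\|^2+(L_1^2+M^2)\|y^{k+1}-y^k\|^2\Big).$$

So (4.1) gives $\theta>0$ with

$$E_k-E_{k+1}\ge\theta D_{k+1}^2. \tag{4.2}$$

Next, $\rho_k=\|\lambda^k-\lambda^{k-1}\|/\beta\le CD_k$, and

$$E_k-F(x^k)=h(x^k,y^k)-h(x^k,y^k-r^k)-\langle\nabla_yh(x^k,y^k),r^k\rangle+\frac\beta2\rho_k^2.$$

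This lies in $[0,\beta\rho_k^2]$, because $\beta>L_1+L_2$. Hence $\tau_k:=\sqrt{E_k-F(x^k)}\le CD_k$. Moreover $E_k\ge\inf F$, so $D_k$ and $\tau_k$ are bounded by (4.2).

Let $z^{k,i}:=(x_1^k,\dots,x_i^k,x_{i+1}^{k-1},\dots,x_p^{k-1})$. Optimality in block $i$ reads

$$A_i^T\lambda^{k-1}-\nabla_{x_i}h(z^{k,i},y^{k-1})-\beta A_i^T(Az^{k,i}+y^{k-1}-b)\in\hat\partial g_i(x_i^k).$$

The points $(z^{k,i},y^{k-1})$ and $(x^{k-1},y^{k-1})$ lie within $CD_k$ of the feasible point $(x^k,b-Ax^k)$. Adding the gradient of $x\mapsto h(x,b-Ax)$ at $x^k$ therefore produces $v^k\in\hat\partial F(x^k)$ with $\|v^k\|\le CD_k$.

Consider $G(x,\tau):=F(x)+\tau^2$. It is lsc, definable, semiconvex and bounded below. On its sublevel sets $\tau$ is bounded, and $\langle-(v,2\tau),(x,\tau)\rangle\le\langle-v,x\rangle$. Thus $\kappa(G)=0$.

We have $G(x^k,\tau_k)=E_k$. Redefine $d_k:=d((x^k,\tau_k),[G\le E_{k+1}])$. This sequence is bounded, since $d_k\le D_{k+1}+|\tau_{k+1}-\tau_k|$. Apply (2.2) to $G$ at $(x^k,\tau_k)$, with the subgradient $(v^k,2\tau_k)$ and a nearest point of $[G\le E_{k+1}]$. With (4.2), this gives

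$$\theta D_{k+1}^2\le C(D_kd_k+d_k^2),\qquad\text{hence}\qquad D_{k+1}\le\tfrac12D_k+Cd_k.$$

Summation yields

$$\sum_{j=2}^kD_j\le2D_2+2C\sum_{j=2}^{k-1}d_j.$$

So the points $(x^k,\tau_k)$, $k\ge2$, satisfy (2.4) for some $K$ and $r_0$. Lemma 2.5, applied to $G$, gives $\sum d_k<\infty$. Hence $\sum D_k<\infty$, and $\{w^k\}$ has finite length.

The limit is feasible and satisfies $\lambda^*=\nabla_yh(x^*,y^*)$. Since $v^k\to0$, passing to the limit in (2.2) for $F$ gives $0\in\hat\partial F(x^*)$. □

In [11], the constant $M$ belongs to a bounded set containing the iterates, and this set may itself depend on $\beta$. The uniformity in Lemma 2.5 removes that dependence.

**Theorem 4.2.** *Let Assumption 3.1(i) and (ii) hold with $\kappa:=\kappa(F)<1$. Suppose that $f_1$ and $h$ are bounded below, and that $\nabla_yh$ is locally Lipschitz. Fix $x^0\in\operatorname{dom}f_1$, $y^0=b-Ax^0$ and $\lambda^0\in\mathbb R^m$. Then there are $\beta_0$ and a ball such that, for every $\beta\ge\beta_0$, each sequence of (1.3) from this start stays in the ball, has finite length, and converges to a critical point of $\mathcal L_\beta$.*

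*Proof.* For a smooth, compactly supported $\chi:\mathbb R^n\times\mathbb R^m\to[0,1]$, put

$$h_\chi(x,y):=\chi(x,y)h(x,y)+(1-\chi(x,y))h(x,b-Ax).$$

Replacing $h$ by $h_\chi$ does not change $F$. The map $\nabla_yh_\chi$ is locally Lipschitz with compact support, so Assumption 3.1(iii) holds with some $L_\chi$. Since $h_\chi\ge\inf h$, the augmented Lagrangians of both problems satisfy

$$\mathcal L_\beta(x,y,\lambda)\ge f_1(x)+\inf h-\frac{\|\lambda\|^2}\beta+\frac\beta4\|Ax+y-b\|^2. \tag{4.3}$$

In particular, all their subproblems have solutions.

Let $\beta\ge\max\{1,24L_\chi/(1-\kappa)\}$, and consider any ADMM sequence for $h_\chi$ from the given start. Call a bound *uniform* if it is independent of $\chi$, $\beta$ and the sequence. We have

$$\mathcal L_\beta(x^1,y^1,\lambda^0)\le\mathcal L_\beta(x^1,y^0,\lambda^0)\le F(x^0).$$

So (4.3) bounds $f_1(x^1)$, $\|x^1-x^0\|$ and $\beta\rho_1^2$ uniformly, and hence also $E_1$. In the proof of Theorem 3.7(a), we may thus take $K=2/(1+\kappa)$ and uniform $\alpha$ and $r_0$. Lemmas 2.5 and 3.5 give a uniform $R_1$ with $\|(x^k,y^k)\|\le R_1$ for all $k\ge0$.

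Now fix $\chi$ equal to $1$ on the ball $\mathcal B$ of radius $2R_1+\|b\|+2$ about the origin. The multipliers $\lambda^k=\nabla_yh(x^k,y^k)$, $k\ge1$, are bounded independently of $\beta$. Since $E_k\le E_1$, the values $\mathcal L_\beta(w^k)$ are also bounded above independently of $\beta$.

By (4.3), for all sufficiently large $\beta$ and for either problem,

$$\mathcal L_\beta(x,y,\lambda^k)\le\mathcal L_\beta(w^k)\quad\Longrightarrow\quad\|Ax+y-b\|\le1.$$

If in addition $y=y^k$ or $x=x^{k+1}$, then $(x,y)\in\mathcal B$, where $h=h_\chi$. Along such a sequence, the subproblems for $h$ and for $h_\chi$ therefore have the same solutions. By induction, every ADMM sequence for $h$ is one for $h_\chi$, and Theorem 3.7 applies. The primal limit lies in the interior of $\mathcal B$, so the limit is also critical for the original problem. □

## 5 Conclusions

For definable reduced objectives that are bounded below, and under the rank and Lipschitz conditions of Assumption 3.1, the condition $\kappa(F)<1$ on the data replaces the assumption that the ADMM iterates are bounded. For $F$ semiconvex with constant at most $L$, the condition is also necessary for a threshold depending only on $F$ and $L$, and the best such threshold has order $L/\sqrt{1-\kappa(F)}$. We have not optimized the absolute constants. Without semiconvexity we have proved sufficiency only, and the optimal dependence on $\kappa(F)$ in that case remains open.
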